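# A critical coupling for local entropy search in Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the coupling $\gamma$ must be for the local entropy of Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina to lead to a solution of a Boolean Constraint Satisfaction Problem with at most $K$ variables per constraint. The critical value is $\gamma_K=\frac12\log(K-1)$, that is, $\tanh\gamma_K=1-2/K$. First, we show that for fixed $\gamma>\gamma_K$, on every satisfiable instance, all local maxima of the exact local free entropy are solutions, and $O(N)$ evaluations of this function suffice to find one. The threshold is sharp for random $K$-SAT with $K\ge3$, at every positive clause density. Below it, with high probability, no local maximum is a solution, and Entropy-driven Monte Carlo from a random start fails for an exponentially long time under any temperature schedule. We then show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves all satisfiable $K$-SAT instances using local entropies of inverse-polynomial accuracy at couplings up to $\gamma_K-2$. The proof hides a graph coloring in a lattice gauge model. For the binary perceptron with worst-case patterns, it excludes every constant coupling.

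## I. Introduction

Local search for a Constraint Satisfaction Problem (CSP) is usually guided by the number of violated constraints. This energy tends to have many local minima that are not solutions. One can try to remove them by smoothing the objective function, but too much smoothing also erases the location of the solutions.

Following the prediction of dense sub-dominant clusters in the binary perceptron [2], Baldassi et al. [1] proposed a specific smoothing. A reference configuration is scored by counting the solutions around it, with a coupling $\gamma$ setting the radius. Their Entropy-driven Monte Carlo (EdMC) maximizes this score. They reported a smooth landscape and a number of steps growing as a small power of $N$, and they observed that rough estimates of the score were often sufficient. A replicated version of the method followed in [3].

The evidence in [1] consists of simulations and replica computations. Gripon, Löwe and Vermet [4] later proved convergence criteria for replicated annealing on a fixed instance over an infinite time horizon. The classical reductions from sampling to counting [5, 6] apply to all instances, but they pin variables, which corresponds to infinite external fields. Diffusion samplers, studied for random CSPs in [7], likewise follow the smoothed distribution toward vanishing noise. To our knowledge, it was not known whether a single finite coupling is enough on every instance, or how large it must be.

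Here we answer both questions for constraints of bounded arity. We find the exact threshold for the landscape and for EdMC. We also show that, unless $\mathrm P=\mathrm{NP}$, it is optimal among all polynomial-time algorithms up to an additive constant. Our upper bounds count evaluations of the local entropy, and we do not claim that these are cheap in general.

Sec. I A introduces the definitions, Sec. II states the results and compares them with the simulations of [1], and Sec. III discusses them. The proofs are in two Appendices: Appendix A treats the landscape, and Appendix B gives the hard instances.

### A. Local entropy and Entropy-driven Monte Carlo

#### 1. The local free entropy

Consider a CSP on $N$ spins with a nonempty solution set $\mathcal S\subseteq\{-1,+1\}^N$. It has *arity* $K$ if every constraint involves at most $K$ spins. For a field $h\in\mathbb R^N$ and a reference $\tilde x\in\{-1,+1\}^N$, let

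$$
Z(h)=\sum_{x\in\mathcal S}e^{h\cdot x},\qquad \mathcal N(\tilde x,\gamma)=Z(\gamma\tilde x),\qquad F(\tilde x,\gamma)=\frac1N\log\mathcal N(\tilde x,\gamma).
$$

The function $F$ is the local free entropy of [1]. A *local maximum* is a reference at which no single spin flip increases $F$.

#### 2. The two models

A $K$-SAT formula is a conjunction of clauses with at most $K$ literals each. In *random* $K$-SAT there are $\lfloor\alpha N\rfloor$ independent clauses, each on $K$ distinct uniformly chosen variables with uniform signs.

A binary perceptron instance consists of constraints $\xi^\mu\cdot x\ge0$ with patterns $\xi^\mu\in\{-1,+1\}^N$. Its arity is $N$.

#### 3. The dynamics

At each step, EdMC proposes to flip a uniformly chosen spin of $\tilde x$, independently of the past. It accepts with probability $\min(1,e^{yN\Delta F})$. At $y=\infty$ it accepts increases and rejects decreases, with ties treated arbitrarily. Varying $y$ in time is called annealing, and varying $\gamma$ is called scoping.

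## II. Results

Throughout, we write

$$
\gamma_K=\tfrac12\log(K-1),\qquad \rho=\frac{e^{2\gamma}+(K-1)e^{-2\gamma}}{K}.
$$

For $\gamma>0$, we have $\rho>1$ exactly when $\gamma>\gamma_K$.

### A. Above the critical coupling

**Theorem 1.** *Let $K\ge2$ and $\gamma>\gamma_K$, and put $T=2\gamma N/\log\rho$. The following hold for every satisfiable CSP of arity $K$.*

1. *If $\tilde x$ violates a constraint, then flipping some variable of that constraint multiplies $\mathcal N$ by at least $\rho$. In particular, every local maximum of $F$ is a solution.*
2. *From any start, EdMC with exact $F$ and $y=\infty$ reaches a solution after at most $NT$ proposals in expectation.*
3. *Suppose that $NF(\cdot,\gamma)$ can be estimated at every reference with additive error at most $E$. Then a deterministic search finds a solution using at most $K^{1+\lceil2E/\log\rho\rceil}\,T$ estimates.*

The proof rests on the observation behind the random walks of Papadimitriou and Schöning [8, 9]: every solution differs from $\tilde x$ somewhere on each violated constraint. Part 3 also uses branching on violated constraints, as in [10].

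For fixed $K$ and $\gamma$, part 3 uses $O(N)$ estimates when $E$ is bounded, and polynomially many when $E=O(\log N)$. An estimate of $F$ that is merely accurate to $o(1)$, uniformly in the reference, already gives a solution in $e^{o(N)}$ calls.

The linear bound comes from restricting the proposals to violated constraints. Without that restriction, the quadratic bound in part 2 cannot be improved.

**Proposition 2.** *For every $\gamma>0$ there are arbitrarily large satisfiable 3-SAT formulas, and starting references, for which EdMC with exact $F$ and $y=\infty$ needs $\Omega(N^2)$ proposals in expectation.*

### B. Random $K$-SAT below the critical coupling

#### 1. Sharpness of the threshold

**Theorem 3.** *Fix $K\ge3$, $\alpha>0$ and $0<\gamma<\gamma_K$. There is $c>0$ such that, with probability tending to one, a random $K$-SAT formula is either unsatisfiable or has both of the following properties.*

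1. *Every local maximum of $F(\cdot,\gamma)$ violates at least $cN$ clauses and is at Hamming distance at least $cN$ from every solution.*
2. *Run EdMC from a uniformly random reference, with any possibly adaptive schedules $y_t\in[0,\infty]$ and $\gamma_t\in(0,\gamma]$. With probability at least $1-e^{-cN}$, the reference violates at least $cN$ clauses at each of the first $e^{cN}$ steps.*

Thus, throughout the satisfiable phase, all local maxima are solutions above $\gamma_K$, and with high probability none is a solution below it.

#### 2. Comparison with the numerical results

Part 2 uses the exact value of $F$ only on tree components of the formula, where Belief Propagation is exact. It therefore also applies to the Bethe estimate used in [1], provided that a flip in one component leaves the estimates of the other components unchanged.

Figure 6 of [1] reports about $N^{1.15}$ steps for random 4-SAT at $\alpha=8$ and $\tanh\gamma=0.3$. Since $\tanh\gamma_4=1/2$, this scaling cannot persist as $N\to\infty$. There is no conflict with the reported data, because the components used in our proof are far too rare to appear at $N\le10^4$.

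### C. Extensions: arbitrary solvers and the perceptron

Theorem 3 concerns the maximization of $F$. A different algorithm could repair small components separately, read the formula, and combine values of $F$ in other ways. The next result limits every such algorithm. Let $\chi(G)$ be the number of proper 3-colorings of a graph $G$.

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ with the following property. Fix $K\ge3$ and*

$$
0<\gamma\le\max(\gamma_0,\ \gamma_K-2).
$$

*From a graph $G$ one can construct in polynomial time a $K$-SAT formula $\varphi_G$ such that:*

1. *The formula is satisfiable if and only if $G$ is 3-colorable, and each variable occurs in $O_K(1)$ clauses.*
2. *If $G$ is 3-colorable, a deterministic algorithm given only $G$, $h\in[-\gamma,\gamma]^N$ and $\varepsilon\in(0,1)$ computes $\log Z(h)-\log\chi(G)$ within $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.*

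On these formulas all differences of local entropies are easy to compute, although finding a solution is NP-hard.

Call a *solver at coupling $\gamma$* a polynomial-time algorithm that reads the instance and may request $\log Z(h)$, for any $h\in[-\gamma,\gamma]^N$, to an inverse-polynomial accuracy of its choice. It must return a solution of every satisfiable instance, whichever admissible answers it receives. This allows scoping and non-uniform fields. It also allows the marginals used by the collective moves of [1], since these are determined by ratios of values of $Z$.

**Corollary 5.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For $K\ge3$, $K$-SAT has a solver at every coupling $\gamma>\gamma_K$, and has none at any coupling $\gamma\le\max(\gamma_0,\gamma_K-2)$. The second statement remains true if the solver may leave $N^{1-\delta}$ clauses violated, for any fixed $\delta\in(0,1)$.*
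2. *The binary perceptron with worst-case patterns has no solver at any constant coupling.*

*The same holds for randomized solvers if $\mathrm{RP}\ne\mathrm{NP}$.*

The construction draws on several known ideas. Permuting colors at random is the basis of the zero-knowledge proof of Goldreich, Micali and Wigderson [11]. We make this symmetry local, as in lattice gauge theory [12]. Splitting a spin into a product of spins, and hiding a computation from partial observation, come from leakage-resilient cryptography [13, 14]. The algorithm in Theorem 4 truncates a polymer expansion, in the spirit of [15].

## III. Discussion

The smoothness reported in [1] holds in a strong form. For bounded arity, a finite coupling removes all spurious maxima of the exact local entropy. This requires no assumption on the instance beyond satisfiability. It holds even when all solutions are isolated, so the absence of traps is not by itself evidence of a dense cluster. Above $\gamma_K$, the whole difficulty of finding a solution lies in estimating $F$.

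Weaker coupling can make that estimate easier, but our lower bounds limit how far the coupling can be reduced. For EdMC the limit is exactly $\gamma_K$. For arbitrary polynomial-time solvers it is $\frac12\log K+O(1)$, assuming $\mathrm P\ne\mathrm{NP}$. We do not know whether the two limits coincide. Theorem 4 is a worst-case statement, and it does not address random perceptron patterns.

## Appendix A: The local entropy landscape

Put $\lambda=e^{-2\gamma}$ and $d=\lambda/(1+\lambda)$. Write $\tilde x^i$ for $\tilde x$ with spin $i$ flipped. This flip multiplies the weight $e^{\gamma x\cdot\tilde x}$ of a solution by $\lambda$ if $x_i=\tilde x_i$, and by $1/\lambda$ otherwise. Let $p_i$ be the probability that $x_i\ne\tilde x_i$ under the normalized weights. Then

$$
\frac{\mathcal N(\tilde x^i,\gamma)}{\mathcal N(\tilde x,\gamma)}=\lambda(1-p_i)+\frac{p_i}{\lambda}. \tag{A1}
$$

This ratio is less than one exactly when $p_i<d$. It always lies in $[\lambda,1/\lambda]$, so $\log\mathcal N$ varies by at most $2\gamma N$ over all references.

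### 1. Proof of Theorem 1

Suppose that $\tilde x$ violates a constraint on $k\le K$ variables. Every solution differs from $\tilde x$ on at least one of them, so their $p_i$ sum to at least one. Hence some $p_i\ge1/K$, and (A1) is at least

$$
\frac{(K-1)\lambda+\lambda^{-1}}K=\rho=1+\frac{(1-\lambda)\bigl(1-(K-1)\lambda\bigr)}{K\lambda}>1.
$$

This proves part 1.

At $y=\infty$ the value of $\mathcal N$ never decreases, so at most $T$ flips can multiply it by $\rho$ or more. Until a solution is reached, each proposal is such a flip with conditional probability at least $1/N$. This proves part 2.

For part 3, let $\ell=1+\lceil2E/\log\rho\rceil$. Grow a tree of depth $\ell$ from the current reference. At each node, choose a violated constraint and create one child for each of its variables, by flipping that variable. If any node is a solution, stop.

Otherwise, by part 1, some leaf increases $\log\mathcal N$ by at least $\ell\log\rho$. Estimate $\log\mathcal N$ at the at most $K^\ell$ leaves and move to the one with the largest estimate. The true increase is at least $\ell\log\rho-2E\ge\log\rho$. There can be at most $T$ such moves. ∎

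### 2. Proof of Proposition 2

Fix $m$ with $2^{-m}<d$. Take variables $v_{t,u}$ for layers $0\le t\le n$ and words $u\in\{0,1\}^m$, so that $N=2^m(n+1)$. Let $u^b$ be obtained from $u$ by deleting its first bit and appending $b$. The clauses are

$$
v_{0,0\cdots0},\qquad \neg v_{t,u}\vee\neg v_{t,u'}\quad(u\ne u'),\qquad \neg v_{t,u}\vee v_{t+1,u^0}\vee v_{t+1,u^1}\quad(t<n).
$$

A solution has exactly one true variable in each layer. Solutions correspond to the $2^n$ choices of appended bits.

Start EdMC from the all-false reference. Let $f$ be the last layer in which the current reference has a true variable, with $f=0$ if there is none. Each later layer contributes the same weight to all solutions. The bits appended after layer $f$ are therefore independent and uniform under the weighted measure. Every variable in a layer $t\ge f+m$ thus has $p_i=2^{-m}<d$, and its flip is rejected.

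So $f$ increases by less than $m$ at a time, and only when one of at most $m2^m$ specified variables is proposed. A solution has $f=n$. The expected number of proposals is at least $(n/m)\,N/(m2^m)=\Omega(N^2)$. ∎

### 3. Proof of Theorem 3

*A tree with a misplaced maximum.* Since $(K-1)\lambda>1$, we can fix an integer $B$ such that

$$
(K-1)\lambda\,(1-\beta_0)>1,\qquad \beta_0=(1-K^{1-K})^B. \tag{A2}
$$

Let $\mathcal T$ be the following tree formula. It has a central clause $x_1\vee\dots\vee x_K$. For each $i$ it has $B$ further clauses $\neg x_i\vee z_1\vee\dots\vee z_{K-1}$, each with its own new variables $z$. Let $v$ be its number of variables. The *trap* is the assignment with all $z$ true and all $x_i$ false. It violates the central clause.

We claim that every reference is joined to the trap by a path of at most $v$ flips, each of which strictly increases the local entropy of $\mathcal T$ at every coupling $\gamma'\in(0,\gamma]$.

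The parameters of $\gamma'$ satisfy $\lambda'\ge\lambda$ and $1/K<d'<1/2$. Up to the factor $(2\cosh\gamma')^v$, the quantity $\mathcal N$ is the probability that $\mathcal T$ is satisfied after each spin of the reference is independently flipped with probability $d'$.

First set the false $z$ of the reference to true, one at a time. Each $z$ occurs only positively and is decisive with positive probability, so each step is a strict increase.

Now all $z$ are true in the reference. Averaging over their noisy values attaches to each true $x_i$ the factor $\beta=(1-d'^{\,K-1})^B\in(0,\beta_0]$. Fix $i$. Let $a_k\in\{d',1-d'\}$ be the probability that $x_k$ is false, and put

$$
A=\prod_{k\ne i}\bigl(a_k+\beta(1-a_k)\bigr),\qquad A_0=\prod_{k\ne i}a_k.
$$

The probability of satisfying $\mathcal T$ is $\beta A$ given that $x_i$ is true, and $A-A_0$ given that it is false. Since $(1-a_k)/a_k\ge\lambda$, condition (A2) gives

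$$
(1-\beta)\frac A{A_0}\ge(1-\beta)\bigl(1+(K-1)\lambda\beta\bigr)=1+\beta\bigl[(K-1)\lambda(1-\beta)-1\bigr]>1.
$$

Thus $A-A_0>\beta A$. Changing $x_i$ from true to false in the reference is therefore a strict increase, whatever the other $x_k$ are. This proves the claim.

*Copies in the random formula.* The tree has $KB$ clauses and $v=1+(K-1)KB$ variables. There are $\Theta(N^v)$ ways to place it. A given placement has all its clauses present with probability $\Theta(N^{-(K-1)KB})$. The probability that no other clause touches it tends to $e^{-\alpha Kv}$. The expected number of components that are copies of $\mathcal T$ is therefore $\Theta(N)$.

Replacing one clause changes this number by at most $K+1$. By the bounded differences inequality, there are at least $c_1N$ copies with high probability, for some $c_1>0$.

For a satisfiable formula, $\mathcal N$ is a product of positive factors over the components. By the claim, a local maximum equals the trap on every copy. It then violates $c_1N$ clauses on disjoint sets of variables, which proves part 1.

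*Dynamics.* Fix a time $t$. If $t\ge N$, condition on the history up to time $t-N$. Call a copy *caught* if the proposals that fall in it during the next $N$ steps are exactly those of its path to the trap, in order. For a path of length $j\le v$, this has probability

$$
\binom NjN^{-j}(1-v/N)^{N-j}.
$$

If $t<N$, call a copy caught if it starts in the trap and receives no proposal in the first $N$ steps. In both cases the probability is at least a constant $c_2>0$.

Increasing flips are accepted at every temperature, so a caught copy is in the trap at time $t$ under any schedule. The number of caught copies is a function of $N$ independent proposals and, in the second case, $N$ independent initial spins. Each of these affects it by at most two. By bounded differences, it is at least $c_1c_2N/2$ except with probability $e^{-c_3N}$, for some $c_3>0$. A union bound over $t\le e^{cN}$, with $c$ small enough, proves part 2. ∎

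## Appendix B: Details of the gauge construction

### 1. Setting up the lattice

Let $G$ have vertices $1,\dots,n$, with $n\ge2$. We work in the box

$$
\Lambda=\{0,\dots,n^2\}^2\times\{0,\dots,n\},
$$

whose vertices and edges we call sites and links. Let $W$ be the union of the following straight paths.

- For each vertex $v$, take the *row* $(\ast,vn,0)$ and the *column* $(vn,\ast,n)$.
- Take the *pillar* $(un,vn,\ast)$ whenever $u=v$, and whenever $u<v$ and $uv$ is an edge of $G$. It joins row $v$ to column $u$.

Mark the lowest link of each pillar with $u\ne v$. A labeling $c$ of the sites of $W$ by $\{1,2,3\}$ is *consistent* if it differs across marked links and agrees across all other links of $W$. Consistent labelings are in bijection with proper 3-colorings of $G$.

**Lemma 6.** *Let $Q$ be an axis-parallel cube of side less than $n$ that meets $W$. Then $W\cap Q$ has a consistent labeling, and any two such labelings differ by a permutation of the colors.*

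*Proof.* In each coordinate, $Q$ contains at most one multiple of $n$. So it meets at most one row or column in total, and at most one pillar. If it meets one of each, it contains their junction. Hence $W\cap Q$ is a tree with at most one marked link. A consistent labeling of this tree is a choice of one color, or of an ordered pair of distinct colors. The group $S_3$ is transitive on both. ∎

### 2. The gauge model and its Boolean encodings

Orient every link in the positive direction. Place a variable $g_{ss'}\in S_3$ on each link of $\Lambda$, and a variable $a_s\in\{1,2,3\}$ on each site of $W$. Impose two kinds of constraints.

- In each unit square, the two positively oriented paths between opposite corners give the same composition of the $g$.
- On each link $(s,s')$ of $W$, require $a_{s'}\ne g_{ss'}(a_s)$ if the link is marked, and $a_{s'}=g_{ss'}(a_s)$ otherwise.

Any closed path in the box can be contracted across unit squares. The first family of constraints therefore says that $g_{ss'}=\pi_{s'}\pi_s^{-1}$ for some $\pi\in S_3^\Lambda$, unique up to a common right factor. The second family then says that $c_s=\pi_s^{-1}(a_s)$ is consistent.

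Thus there are exactly $6^{|\Lambda|-1}\chi(G)$ solutions. A uniform solution is given by

$$
g_{ss'}=\pi_{s'}\pi_s^{-1},\qquad a_s=\pi_s(c_s), \tag{B1}
$$

where $c$ is a uniform consistent labeling and the $\pi_s$ are independent uniform permutations, independent of $c$.

Encode each $g$ by three spins and each $a$ by two, and let the constraints forbid unused codes. Every constraint then involves at most 12 spins. We call these the *basic* spins and define $\varphi_G$ in one of two ways.

**(a) The case $\gamma\le\gamma_K-2$.** Replace each basic spin by the product of $r=\lfloor K/12\rfloor$ new spins. Each constraint now has arity at most $K$, and we write it as a conjunction of clauses. Since $\gamma>0$, this case requires $K-1>e^4$, so $K\ge56$.

**(b) The case $\gamma\le\gamma_0$.** Check each constraint by a circuit of bounded size with gates of fan-in two. Add one basic spin per gate, use clauses of size at most three to force it to equal the value of the gate, and require the output to be true. The added spins are determined by the old ones. The variables of $\varphi_G$ are the basic spins themselves, and we put $r=1$.

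Part 1 of Theorem 4 holds in both cases.

Let $X_1,\dots,X_{N_0}$ be the basic spins. By (B1), $X_j$ depends only on the values of $\pi$ and $c$ on a set of sites $A_j$, which is a single site, a link or a unit square. Call $j$ and $j'$ adjacent if $A_j\cap A_{j'}\ne\emptyset$. Let $D\ge40$ bound the size of every closed neighborhood in this graph.

In case (a), each site belongs to at most $6\cdot3+2=20$ of the sets $A_j$, and $|A_j|\le2$. So we take $D=40$. In case (b), $D$ is an absolute constant $D_0$, and we define $\gamma_0$ by $\tanh\gamma_0=1/(20D_0)$.

### 3. The effective fields

From now on $G$ is 3-colorable. Given the basic spins, the $r$ variables representing $X_j$ are uniform subject to having product $X_j$, independently for different $j$. The product over any nonempty proper subset of them has mean zero. Expanding $e^{h_ix_i}=\cosh h_i\,(1+x_i\tanh h_i)$ gives

$$
Z(h)=\chi(G)\,6^{|\Lambda|-1}\,2^{(r-1)N_0}\prod_i\cosh h_i\ \cdot\ \mathbb E_c\,\mathbb E_\pi\prod_{j=1}^{N_0}(1+t_jX_j). \tag{B2}
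$$

Here $t_j$ is the product of $\tanh h_i$ over the variables representing $X_j$.

We claim that

$$
|t_j|\le b:=\frac1{20D}.
$$

In case (b) this is the definition of $\gamma_0$. In case (a) we have $\tanh\gamma=(1-\lambda)/(1+\lambda)\le e^{-2\lambda}$ and $\lambda\ge e^4/(K-1)$. Since $r\ge(K-11)/12$ and $K\ge56$,

$$
2\lambda r\ge\frac{e^4}6\cdot\frac{K-11}{K-1}\ge\frac{e^4}6\cdot\frac{45}{55}>7>\log800.
$$

Hence $|t_j|\le e^{-2\lambda r}\le1/800$, as claimed.

### 4. Small connected sets carry no information on the coloring

Write $X_J=\prod_{j\in J}X_j$ and $t_J=\prod_{j\in J}t_j$.

**Lemma 7.** *If $J$ is connected and $|J|<n$, then $\mathbb E_\pi X_J$ is the same for all consistent labelings $c$. It can be computed from $G$ in time $2^{O(|J|)}\operatorname{poly}(N)$.*

*Proof.* The union of the sets $A_j$, $j\in J$, lies in a cube $Q$ of side $|J|$. By Lemma 6, changing $c$ amounts on $Q$ to replacing it by $\sigma\circ c$ for some $\sigma\in S_3$. In (B1) this has the same effect as replacing every $\pi_s$ by $\pi_s\sigma$, which preserves the law of $\pi$.

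To compute the expectation, choose any consistent labeling of $W\cap Q$ and average over the at most $6^{4|J|}$ relevant values of $\pi$. ∎

### 5. Computing the local entropy

Fix $c$. For $U\subseteq\{1,\dots,N_0\}$ and $j\in U$, define

$$
R(U)=\mathbb E_\pi\prod_{i\in U}(1+t_iX_i),\qquad q(U,j)=\frac{R(U)}{R(U\setminus\{j\})}.
$$

The ratio $q(U,j)$ is a positively weighted average of $1+t_jX_j$, so it lies in $[1-b,1+b]$.

Expand $R(U)=\sum_{I\subseteq U}t_I\,\mathbb E_\pi X_I$, and group the sets $I$ that contain $j$ by the connected component $J$ of $j$ in $I$. Let $J^+$ be the closed neighborhood of $J$. The spins outside $J^+$ are jointly independent of those in $J$. Therefore

$$
q(U,j)=1+\sum_{\substack{j\in J\subseteq U\\ J\text{ connected}}}t_J\,\mathbb E_\pi[X_J]\,\frac{R(U\setminus J^+)}{R(U\setminus\{j\})}. \tag{B3}
$$

Deleting indices in increasing order writes the last fraction as a product of at most $D|J|$ reciprocals $1/q(U',j')$.

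We define approximations $q_k$ recursively, starting from $q_0=1$. For $k\ge1$, keep only the terms of (B3) with $|J|\le k$. In each of them, replace every $q(U',j')$ by $q_{k-|J|}(U',j')$. Then project the result onto $[1-b,1+b]$.

**Lemma 8.** *For all $U$, $j$ and $k$, we have $|q_k(U,j)-q(U,j)|\le2^{-k}$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Consider a term with $|J|=s\le k$. Its coefficient has absolute value at most $b^s$. Each reciprocal is at most $(1-b)^{-1}$ and has error at most $(1-b)^{-2}2^{s-k}$. Since $(1-b)^{-D-1}\le1.1$, the error in this term is at most

$$
b^s\,Ds\,(1-b)^{-Ds-1}\,2^{s-k}\le Ds\,(2.2\,b)^s\,2^{-k}.
$$

An omitted term, with $s>k$, has absolute value at most $(1.1\,b)^s$ and so obeys the same bound.

In a graph of maximum degree at most $D$, a vertex lies in at most $(eD)^{s-1}$ connected sets of size $s$ [16]. Since $2.2\,eDb<0.3$, the total error is at most

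$$
\frac{2^{-k}}e\sum_{s\ge1}s\,(0.3)^s<\frac{2^{-k}}4.
$$

The projection cannot increase it. ∎

The spare factor of four also covers rounding to polynomially many bits. Each call with index $k$ makes $2^{O(s)}$ calls with index $k-s$, for $1\le s\le k$. Hence $q_k$ is computed in time $2^{O(k)}\operatorname{poly}(N)$, using only the moments of connected sets of size at most $k$.

*Proof of Theorem 4, part 2.* Take $k=\lceil\log_2(4N_0/\varepsilon)\rceil$. By telescoping and Lemma 8,

$$
\Bigl|\log R(\{1,\dots,N_0\})-\sum_{j=1}^{N_0}\log q_k(\{1,\dots,j\},j)\Bigr|\le2N_0\,2^{-k}\le\frac\varepsilon2.
$$

If $k<n$, Lemma 7 shows that the sum is the same for all $c$ and can be computed without knowing a coloring. It therefore also approximates $\log\mathbb E_cR$ within $\varepsilon/2$.

If $k\ge n$, enumerate the at most $3^n=2^{O(k)}$ colorings, run the recursion for each, and average the resulting estimates of $R$.

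In both cases the time is polynomial in $N$ and $1/\varepsilon$. All the other factors of (B2), except $\chi(G)$, are explicit. ∎

### 6. Proof of Corollary 5

*$K$-SAT.* The solver for $\gamma>\gamma_K$ is given by part 3 of Theorem 1.

Suppose there is a solver in the range of Theorem 4, and let $\varepsilon$ be the inverse-polynomial accuracy it requires. Given $G$, run it on $\varphi_G$ once for each guess of $\log\chi(G)$ on a grid of mesh $\varepsilon/2$ in $[0,n\log3]$. Answer its requests with the guess plus the estimate of Theorem 4 at accuracy $\varepsilon/2$. Stop each run at its time bound and check the output.

If $G$ is 3-colorable, one of these polynomially many runs receives only admissible answers and returns a solution. Otherwise no run can return one. This decides 3-colorability in polynomial time, with one-sided error if the solver is randomized.

For the statement about $N^{1-\delta}$ violated clauses, take $m$ disjoint copies of $\varphi_G$. A polynomially large $m$ ensures $m>N^{1-\delta}$, where $N$ is now the total number of variables. The output must then solve at least one copy. Since $\log Z$ is additive over the copies, the same simulation works with $\varepsilon/m$ in place of $\varepsilon$.

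*The perceptron.* Given $\gamma$, choose $K$ with $\gamma_K-2\ge2\gamma$. Let $z$ consist of the variables of $\varphi_G$ and $K$ extra spins $u_1,\dots,u_K$. The perceptron has weights $(z,z')$, where $z'$ has the same length as $z$.

Include the patterns $\pm(s,-s)$, where $s$ ranges over the all-ones vector and its single flips. These vectors $s$ span the space, so the patterns force $z'=z$. Every vector with entries in $\{-1,0,1\}$ is the average of two sign vectors. We can thus impose any homogeneous inequality on $z$ with such coefficients.

Impose $u_j\ge0$ for all $j$, which forces $u_j=1$. For each clause with literals $\ell_1,\dots,\ell_k\in\{-1,+1\}$, impose

$$
\ell_1+\dots+\ell_k+u_1+\dots+u_{k-1}\ge0.
$$

This holds exactly when the clause is satisfied, so the solutions of the perceptron are in bijection with those of $\varphi_G$. Fields of size at most $\gamma$ on $(z,z')$ induce fields of size at most $2\gamma$ on $\varphi_G$, together with an explicit constant factor. The simulation above applies unchanged. ∎
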